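# A short proof of the cubic convergence of a modified regularized Newton method for convex optimization with singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chen introduced a regularized Newton method for convex minimization that takes two steps with the same matrix. They showed that if the iterates converge to a solution near which the Hessian is Lipschitz continuous and the gradient provides an error bound, then the convergence is cubic. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. It consists of a bound on the reduction ratio and a single step estimate, applied twice. It needs no splitting of the spectrum, no matrix perturbation theory and no preliminary proof of quadratic convergence. The ratio bound also gives a short proof of their global convergence theorem for objectives with Lipschitz continuous gradient and Hessian.

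*MSC:* 65K05, 90C30

*Keywords:* Convex optimization; Regularized Newton method; Local error bound; Cubic convergence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is a convex $C^2$ function whose set $X$ of minimizers is nonempty. We write $g=\nabla f$ and $G=\nabla^2 f$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. By convexity, $G(x)$ is positive semidefinite, and $X$ is the closed set on which $g$ vanishes.

When the minimizers are not isolated, the Hessian is singular on $X$ and the classical theory of Newton's method does not apply. Fast convergence can still be obtained under a local error bound $\|g(x)\|\ge c_1\,\mathrm{dist}(x,X)$. Under conditions of this kind and a Lipschitz assumption on the derivative, quadratic rates were proved for the Levenberg–Marquardt method in [1,2] and for the regularized Newton method in [3]. Fan [4,5] raised the order of the Levenberg–Marquardt method by reusing the Jacobian for further steps. Recent work treats proximal Newton methods under Hölderian error bounds [6] and semismooth Newton methods with reused Hessians [7].

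Zhou and Chen [8] adapted Fan's two-step scheme to (1.1). Their main result [8, Theorem 4.2] states that if the iterates converge to $x^*\in X$, and near $x^*$ the error bound holds and $G$ is Lipschitz continuous, then

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3). \tag{1.2}$$

Their proof uses six lemmas and an intermediate theorem. It first establishes quadratic convergence and deduces that $\|x_k-x^*\|$ is comparable to $\mathrm{dist}(x_k,X)$. It then splits the spectrum of the Hessian by perturbation theory. Finally, it estimates the two components of the intermediate gradient separately, one of them through an auxiliary least squares problem.

The purpose of this paper is to show that these stages can be omitted. A regularized Newton step multiplies the norm of the gradient by $O(\lambda_k)$, where $\lambda_k$ is the regularization parameter. We observe that this remains true, with the matrix unchanged, for a step from *any* point within $O(\|g(x_k)\|)$ of $x_k$. Two steps therefore multiply it by $O(\lambda_k^2)$, and this gives the cubic rate.

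For a step from $x_k$ itself the estimate is known; see [3], [8, (4.9) and (4.21)] and, in a more general setting, [6, Lemmas 2.1 and 2.2]. Our Lemma 4.1 carries that argument over to a shifted starting point. The use of the regularization term to absorb a Taylor remainder, as in Lemma 2.1, is also familiar (see, e.g., [9]), and so is the summation of steps that ends the proof. Our contribution is the resulting proof of (1.2). We know of no earlier one that avoids the spectral splitting. No result from the papers cited is used in the proofs.

Section 2 recalls the algorithm and bounds its reduction ratio. Section 3 treats global convergence. Section 4, which is independent of Section 3, proves (1.2).

## 2. The algorithm

Write $g_k=g(x_k)$ and $G_k=G(x_k)$. For a parameter $\mu_k>0$ and $g_k\neq0$, put

$$\lambda_k=\mu_k\|g_k\|,\qquad A_k=G_k+\lambda_kI .$$

The method computes

$$d_k=-A_k^{-1}g_k,\qquad y_k=x_k+d_k,\qquad \hat d_k=-A_k^{-1}g(y_k),\qquad s_k=d_k+\hat d_k. \tag{2.1}$$

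The vectors $d_k$ and $\hat d_k$ minimize, respectively, the models

$$\varphi_{k,1}(d)=g_k^Td+\tfrac12d^TA_kd,\qquad \varphi_{k,2}(d)=g(y_k)^Td+\tfrac12d^TA_kd .$$

The actual and predicted reductions are

$$\mathrm{Ared}_k=f(x_k)-f(x_k+s_k),\qquad \mathrm{Pred}_k=\varphi_{k,1}(0)-\varphi_{k,1}(d_k)+\varphi_{k,2}(0)-\varphi_{k,2}(\hat d_k),$$

and their ratio is $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. Substituting (2.1) gives

$$\mathrm{Pred}_k=\tfrac12d_k^TA_kd_k+\tfrac12\hat d_k^TA_k\hat d_k\ \ge\ \tfrac12g_k^TA_k^{-1}g_k\ \ge\ \frac{\|g_k\|^2}{2(\|G_k\|+\lambda_k)}>0. \tag{2.2}$$

**Algorithm 2.1** (Zhou and Chen [8]).

*Step 1.* Choose $x_1\in R^n$, $\mu_1>m>0$ and $0<p_0\le p_1\le p_2<1$. Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise compute $s_k$ from (2.1).

*Step 3.* If $r_k\ge p_0$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* Set

$$\mu_{k+1}=\begin{cases}4\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{\mu_k/4,\,m\},& r_k>p_2,\end{cases}$$

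increase $k$ by one and return to Step 2.

Since $G_k$ is positive semidefinite and $\mu_k\ge m$ for every $k$, we have

$$\|A_k^{-1}G_k\|\le1,\qquad \|A_k^{-1}\|\le\lambda_k^{-1},\qquad \lambda_k\ge m\|g_k\|. \tag{2.3}$$

Steps 3 and 4 also show that

$$r_k\ge p_1\quad\Longrightarrow\quad x_{k+1}=x_k+s_k\ \text{ and }\ \mu_{k+1}\le\mu_k. \tag{2.4}$$

The next lemma bounds the ratio without any upper bound on $\mu_k$. Put $\rho_k=\|d_k\|+\|\hat d_k\|$.

**Lemma 2.1.** *If $G$ is Lipschitz continuous with constant $L$ on a convex set containing $x_k$, $y_k$ and $x_k+s_k$, then*

$$1-r_k\le\frac{L\rho_k^3\,(\|G_k\|+L\rho_k)}{\|g_k\|^2}. \tag{2.5}$$

**Proof.** Let $(u,h)$ be $(x_k,d_k)$ or $(y_k,\hat d_k)$, so that $g(u)=-A_kh$. By Taylor's theorem, for some $\xi$ between $u$ and $u+h$,

$$f(u)-f(u+h)=h^TA_kh-\tfrac12h^TG(\xi)h\ \ge\ \tfrac12h^TA_kh+\tfrac12(\lambda_k-L\rho_k)\|h\|^2,$$

because $\|G(\xi)-G_k\|\le L\rho_k$. Adding the two inequalities gives

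$$\mathrm{Pred}_k-\mathrm{Ared}_k\le\tfrac12(L\rho_k-\lambda_k)\big(\|d_k\|^2+\|\hat d_k\|^2\big).$$

If $\lambda_k\ge L\rho_k$, then $r_k\ge1$ and (2.5) holds. If $\lambda_k<L\rho_k$, the right-hand side is at most $\frac12L\rho_k^3$, and (2.5) follows on dividing by $\mathrm{Pred}_k$ and using (2.2). □

## 3. Global convergence

This section reproves [8, Theorem 3.1].

**Assumption 1.** Both $g$ and $G$ are Lipschitz continuous on $R^n$ with constant $L>0$.

**Theorem 3.1.** *Under Assumption 1, either Algorithm 2.1 stops or $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Otherwise there is $\tau>0$ with $\|g_k\|\ge\tau$ for all $k$. By (2.3),

$$\|d_k\|\le\frac1{\mu_k},\qquad \|\hat d_k\|\le\frac{\|g_k\|+L\|d_k\|}{\lambda_k}\le\frac1{\mu_k}+\frac{L}{\tau\mu_k^2}.$$

As $\|G_k\|\le L$, Lemma 2.1 yields an $M$ such that $r_k\ge p_1$ whenever $\mu_k\ge M$. By (2.4), $\mu_k\le\bar\mu:=\max\{\mu_1,4M\}$ for all $k$.

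Every rejection multiplies $\mu_k$ by four, so infinitely many steps are accepted. By (2.2), each of them lowers $f$ by at least

$$\frac{p_0\|g_k\|^2}{2(L+\bar\mu\|g_k\|)}\ge\frac{p_0\tau^2}{2(L+\bar\mu\tau)}.$$

Hence $f(x_k)\to-\infty$, which is impossible because $f$ has a minimizer. □

## 4. Local convergence

We work under the hypotheses of [8, Section 4]. Algorithm 2.1 generates an infinite sequence $\{x_k\}$ converging to some $x^*\in X$, and the following assumption holds.

**Assumption 2.** There are positive constants $b_1$, $c_1$ and $L$ such that, on the ball $N=\{x:\|x-x^*\|\le b_1\}$,

(i) $\|g(x)\|\ge c_1\,\mathrm{dist}(x,X)$;

(ii) $G$ is Lipschitz continuous with constant $L$.

In particular, $G$ is bounded on $N$, $g$ is Lipschitz continuous on $N$, and $g_k\to0$. Every $O(\cdot)$ below denotes a bound in norm that holds for all large $k$ with a constant independent of $k$.

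### 4.1. One step with a frozen matrix

Call a sequence $\{u_k\}$ *close* if $u_k-x_k=O(\|g_k\|)$. A close sequence tends to $x^*$, so it eventually lies in $N$. If $\{v_k\}$ and $\{w_k\}$ are close, Assumption 2(ii) gives $G(z)-G_k=O(\|g_k\|)$ uniformly for $z$ on the segment from $v_k$ to $w_k$. Integrating along this segment, we obtain

$$g(w_k)=g(v_k)+G_k(w_k-v_k)+O(\|g_k\|\,\|w_k-v_k\|). \tag{4.1}$$

**Lemma 4.1.** *Suppose that $x_k\to x^*\in X$ and Assumption 2 holds. Let $\{u_k\}$ be close and let $h_k=-A_k^{-1}g(u_k)$. Then*

$$h_k=O(\|g_k\|),\qquad g(u_k+h_k)=O(\lambda_k\|g(u_k)\|).$$

*In particular, $\{u_k+h_k\}$ is close.*

**Proof.** Since $g$ is Lipschitz continuous on $N$, we have $g(u_k)=O(\|g_k\|)$. Let $\bar u_k$ be a point of $X$ nearest to $u_k$, and put $e_k=u_k-\bar u_k$. The error bound gives $\|e_k\|\le\|g(u_k)\|/c_1$, so $\{\bar u_k\}$ is close. As $g(\bar u_k)=0$, (4.1) gives

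$$g(u_k)=G_ke_k+O(\|g_k\|\,\|e_k\|).$$

Multiplying by $A_k^{-1}$ and using (2.3), we find

$$\|h_k\|\le\|e_k\|+\lambda_k^{-1}\,O(\|g_k\|\,\|e_k\|)=O(\|e_k\|)=O(\|g(u_k)\|).$$

Thus $h_k=O(\|g_k\|)$, and $\{u_k+h_k\}$ is close. Now apply (4.1) to $u_k$ and $u_k+h_k$. Since $g(u_k)+G_kh_k=-\lambda_kh_k$ and $\|g_k\|\le\lambda_k/m$,

$$g(u_k+h_k)=-\lambda_kh_k+O(\|g_k\|\,\|h_k\|)=O(\lambda_k\|h_k\|)=O(\lambda_k\|g(u_k)\|).\qquad\square$$

### 4.2. Cubic convergence

**Theorem 4.1** ([8, Theorem 4.2]). *Suppose that the sequence $\{x_k\}$ generated by Algorithm 2.1 converges to $x^*\in X$ and that Assumption 2 holds. Then*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3).$$

**Proof.** Apply Lemma 4.1 first with $u_k=x_k$ and then with $u_k=y_k$, which is close by the first application. This gives

$$\rho_k=O(\|g_k\|),\qquad g(x_k+s_k)=O(\lambda_k\|g(y_k)\|)=O(\lambda_k^2\|g_k\|). \tag{4.2}$$

For large $k$ the points $x_k$, $y_k$ and $x_k+s_k$ lie in $N$, so Lemma 2.1 gives $1-r_k\le O(\|g_k\|)$. Hence $r_k\ge p_1$ for all large $k$. By (2.4), from some index on every step is accepted and $\mu_k$ does not increase. Therefore $\lambda_k=O(\|g_k\|)$, and (4.2) becomes

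$$x_{k+1}-x_k=O(\|g_k\|),\qquad \|g_{k+1}\|=O(\|g_k\|^3).$$

In particular, $\|g_{k+1}\|\le\frac12\|g_k\|$ for large $k$. Summing the remaining steps, we conclude that

$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|x_{j+1}-x_j\|=O\Big(\sum_{j>k}\|g_j\|\Big)=O(\|g_{k+1}\|)=O(\|g_k\|^3).$$

Finally, $\|g_k\|=\|g(x_k)-g(x^*)\|=O(\|x_k-x^*\|)$, which proves the theorem. □
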